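\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\val}{\mathrm{Val}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\Down}{\mathrm{Down}}
\newcommand{\Inc}{\mathrm{Inc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}

\title{Regret-Minimizing Public Persuasion with Many Actions,\\
Many Receivers, or a Partial Ranking of the States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
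Babichenko, Talgam-Cohen, Xu and Zabarnyi showed that a Sender who faces one binary-action Receiver, and knows only how he ranks the states of nature, has minimax regret $1/e$ under the worst prior. They left open the cases of more actions and more Receivers. We characterize the regret under the worst prior in both cases. We assume that signals are public, that each Receiver's utility depends on the state and his own action with increasing differences, and that Sender's utility is a non-decreasing function of the actions, ranging from $0$ to $1$.

This regret equals the value of a zero-sum game in which no states appear, and it is approached by every sequence of priors whose largest atom tends to zero. It is exactly $e^{-1/k}$ when Sender wants a Receiver to take any one of $k$ adoption actions, and exactly $e^{-1/(N-q+1)}$ when she needs $q$ votes out of $N$. For binary-action Receivers, the $1/e$ guarantee holds for all priors if and only if Sender's utility is supermodular. We also treat one binary-action Receiver whose ranking is known only to extend a given partial order. If $d$ is the largest number of states incomparable to a single state, the regret under the worst prior lies between $1-\frac1{d+1}$ and $1-\frac1{d+3}$.
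\end{abstract}

\section{Introduction}

\paragraph{Persuasion with unknown utilities.}
In Bayesian persuasion \cite{KG}, Sender commits to a way of disclosing information about a state of nature in order to influence Receiver's action. The optimal disclosure is tuned to Receiver's utility, which Sender rarely knows. Babichenko, Talgam-Cohen, Xu and Zabarnyi \cite{BTXZ} proposed to judge a signaling scheme by its \emph{regret}: the largest amount, over all utilities that Sender considers possible, by which it falls short of the scheme tuned to that utility.

\paragraph{The $1/e$ guarantee.}
The main theorem of \cite{BTXZ} concerns one Receiver who adopts or rejects an offer, and whose utility from adoption is non-decreasing in the state. The minimax regret is then at most $1/e$ for any number of states. It equals $1/e$ whenever the highest state has prior probability at most $1/e$. An optimal scheme draws a random threshold and reports whether the state exceeds it.

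\paragraph{Beyond one binary decision.}
That theorem rests on the fact that a Sender who knows the utility also uses a threshold, so the ignorant Sender has just one number to guess. This fails when a buyer chooses among several versions of a product, or when a committee votes on a proposal. There, an informed Sender may divide the good states among several signals, each aimed at a different action or coalition (see \cite{AC} for voting). It also fails when Sender cannot compare some of the states. We therefore ask: \emph{(a)~What is the regret with many actions or many Receivers? (b)~Are random thresholds still the right schemes? (c)~How much of the ranking does Sender need to know?} The extensions in (a) are proposed as future work in \cite[Section~5]{BTXZ}.

\subsection{Our Results}

\paragraph{Settings of interest.}
In our main setting, Sender sends a public signal to $N$ Receivers, each with finitely many ordered actions. A Receiver's utility depends on the state and on his own action. Sender knows only that higher states make higher actions more attractive. Her own utility is a known non-decreasing function $f$ of the action profile, ranging from $0$ to $1$. One Receiver with two actions is the monotonic setting of \cite{BTXZ}.

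\paragraph{Results for many actions and many Receivers.}
Our main result (Theorem~\ref{thm:main}) identifies the regret under the worst prior, for every $f$, with the value $\val(f)$ of a game that involves neither states nor Receivers' utilities. The regret is at most $\val(f)$ for every prior, and tends to $\val(f)$ as the largest prior probability tends to $0$. The upper bound uses only random thresholds. So in this limit the answer to (b) is positive, although thresholds can be far from optimal for the informed Sender.

We analyze the game in three cases.
\begin{itemize}
\item If $f$ takes only the values $0$ and $1$, then $\val(f)=e^{-1/b}$ for an explicit integer $b$ (Theorem~\ref{thm:boolean}). For one Receiver, $b$ is the number of actions that Sender likes. For a voting rule, $b$ is the largest size of a minimal blocking coalition.
\item If there is one Receiver and $f$ is log-concave, then $\val(f)$ is the root of an explicit equation (Theorem~\ref{thm:logconcave}). For linear $f$ on $k+1$ actions it is $1-1/\sqrt k+O(1/k)$.
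\item If all Receivers have two actions and $f$ is supermodular, the formula of \cite{BTXZ} remains exact for every prior and every $N$. If $f$ is not supermodular, then $\val(f)>1/e$ (Theorem~\ref{thm:super}).
\end{itemize}

\paragraph{Results for partial rankings.}
For question (c) we return to one binary-action Receiver, and let Sender know only a partial order on the states. For every partial order, the regret under the worst prior lies in $[1-\frac1{d+1},1-\frac1{d+3}]$, where $d$ is the largest number of states incomparable to one state (Theorem~\ref{thm:poset}). Hence a family of partial orders has regret bounded away from $1$, over all priors, exactly when $d$ is bounded. Moreover, if the states incomparable to any one state have prior probability at most $\gamma$, the regret is at most $1/e+4\gamma$ (Proposition~\ref{pro:stable}).

\subsection{Techniques and Organization}

The main difficulty is the lower bound in Theorem~\ref{thm:main}. The lower bound of \cite{BTXZ} merges the states into two, whereas ours uses many scales near the top of the state space. Given any scheme, we find monotonic functions of the state whose posterior expectations the scheme moves almost in unison, although an informed Sender can raise each of them separately. The functions come from an increment argument on a tree. This adapts the technique of Drucker \cite{Drucker} and the local repetition lemma of Feige, Koren and Tennenholtz \cite{FKT} from bounded sequences to unbounded likelihood ratios.

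Our threshold distributions generalize the one in \cite{BTXZ}, which has a counterpart in regret-minimizing pricing \cite{BS}. For partial orders we pool two states at a time, as \cite{BTXZ} do for arbitrary utilities. We top up the rare states to a common level, as in the alias method \cite{Walker}, and randomize the proportions uniformly, as in General Lotto games \cite{BC,Hart}.

Section~\ref{sec:setting} defines the model. Section~\ref{sec:results} states the results and explains the ideas behind them, and Section~\ref{sec:future} lists what remains open. Complete proofs are in the appendices.

\subsection{Additional Related Work}

Persuasion of several Receivers with known utilities is studied in \cite{AC,AB,DX}. The usefulness of nested sets of adopters for supermodular objectives, on which Theorem~\ref{thm:super} draws, appears in \cite{AB}. Unknown utilities with many actions or Receivers have been treated by online learning \cite{CCMG,CMCG}, where Sender receives feedback over many rounds and competes with one fixed scheme. Max-min criteria are studied in \cite{DP,SG}. Gradwohl, Hu and Smorodinsky \cite{GHS} consider one-shot regret with many actions when the uncertainty about the utility is infinitesimal. We know of no earlier determination of the regret under ordinal knowledge beyond one binary-action Receiver.

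\section{Our Setting}
\label{sec:setting}

\paragraph{Prior, posterior and signaling scheme.}
The states are $\Omega=[n]$, with $n\ge2$, and the prior $\mu\in\Delta(\Omega)$ is known and has full support. We write $\ip pg=\sum_ip_ig(i)$ and $x^+=\max\{x,0\}$. Inequalities between measures are coordinatewise. A public \emph{signaling scheme} is identified with a distribution $\pi$ of posteriors $p\in\Delta(\Omega)$ whose mean is $\mu$ \cite{KG}. We often describe a signal by the prior mass that it takes from each state. Any family of signals that takes at most $\mu$ in total is completed to a scheme by one more signal, which takes the rest.

\paragraph{Utilities and actions.}
Receiver $r\in[N]$ has actions $A_r=\{0,\dots,k_r\}$, with $k_r\ge1$, and utility $u_r:\Omega\times A_r\to\mathbb R$. At posterior $p$ he takes $a_r(p)$, the largest maximizer of $\ip p{u_r(\cdot,a)}$. Let $A=\prod_rA_r$ and $k=\sum_rk_r$. Sender's utility $f:A\to[0,1]$ is non-decreasing, with $f(0,\dots,0)=0$ and $f(k_1,\dots,k_N)=1$. Thus ties are resolved in her favor. For $u=(u_r)_r$, put
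\[
U(\pi,u)=\E_{p\sim\pi}f\bigl(a_1(p),\dots,a_N(p)\bigr),\qquad U^*(u)=\sup_\pi U(\pi,u).
\]

\begin{definition}
The profile $u$ is \emph{monotonic} if $u_r(i,a)-u_r(i,a-1)$ is non-decreasing in $i$, for every $r$ and every $1\le a\le k_r$.
\end{definition}

For $\lambda\in\Delta(A)$, let $\lambda_r(a)$ be the probability that coordinate $r$ equals $a$.

\subsection{Threshold Signaling Schemes}

For $z\ge1$, let $p^z$ be the posterior obtained by pooling the highest $1/z$ of the prior mass:
\[
p^z(\{i,\dots,n\})=\min\{1,\ z\,\mu(\{i,\dots,n\})\}.
\]
Then $p^z\le z\mu$, and $p^z$ first-order stochastically dominates every distribution $q\le z\mu$.

\begin{definition}
Let $Z\ge0$ be a random variable with $\E Z\le1$. The \emph{random threshold scheme} $\pi_Z$ induces the posterior $p^Z$ on the event $Z\ge1$, and pools all remaining mass into one signal.
\end{definition}

This is feasible because $\E[p^Z;Z\ge1]\le(\E Z)\mu\le\mu$. The next lemma compares thresholds with arbitrary schemes.

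\begin{lemma}
\label{lem:dominance}
Let $u$ be monotonic, and let $\lambda$ be the distribution of the action profile under some scheme. If $z\lambda_r(a)\ge1$, then $a_r(p^z)\ge a$.
\end{lemma}

\begin{proof}
Let $q$ be the distribution of the state given that Receiver $r$ takes $a$. Then $q\le\mu/\lambda_r(a)\le z\mu$, and $a$ is a best reply to $q$. For $a'<a$, the function $u_r(\cdot,a)-u_r(\cdot,a')$ is non-decreasing and has non-negative mean under $q$. Hence it has non-negative mean under $p^z$.
\end{proof}

For one binary-action Receiver, we write $u(i)$ for his utility from adoption (action $1$) and set his utility from rejection to $0$. We use the standard knapsack description of the optimum.

\begin{fact}[\cite{RSV}; see {\cite[Section~2.1]{BTXZ}}]
\label{fact:knapsack}
For one binary-action Receiver, list the states in any order of non-increasing $u$. Let $\nu\le\mu$ consist of the first $U^*(u)$ units of prior mass in this list. Then $\ip\nu u\ge0$.
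\end{fact}

\subsection{Robust Approach}

\paragraph{Regret definition.}
The regret of the setting is
\[
\reg(f,\mu)=\inf_\pi\ \sup_{u\text{ monotonic}}\ \{U^*(u)-U(\pi,u)\}.
\]
The regret \emph{under the worst prior} is its supremum over $n$ and $\mu$. Let $\rho(t)=1/e$ for $t\le1/e$, and $\rho(t)=-t\ln t$ for $t>1/e$. The result that we extend is the following.

\begin{fact}[{\cite[Theorem~3.6]{BTXZ}}]
\label{fact:btxz}
If $N=k=1$, then $\reg(f,\mu)=\rho(\mu_n)$ for every prior $\mu$.
\end{fact}

\paragraph{A zero-sum game without states.}
Sender picks a random variable $Z\ge0$ with $\E Z\le1$. Adversary, knowing its distribution, picks $\lambda\in\Delta(A)$. Define the profile $\alpha^\lambda(z)\in A$ by
\[
\alpha^\lambda_r(z)=\max\bigl(\{0\}\cup\{a\in A_r:\ z\lambda_r(a)\ge1\}\bigr).
\]
Sender's loss and the value of the game are
\[
L_f(Z,\lambda)=\E_\lambda f-\E f\bigl(\alpha^\lambda(Z)\bigr),\qquad
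\val(f)=\inf_Z\sup_\lambda L_f(Z,\lambda).
\]
Here $\lambda$ stands for the outcome that an informed Sender induces, and $\alpha^\lambda(z)$ is what Lemma~\ref{lem:dominance} then promises at the posterior $p^z$.

\section{Regret Minimization}
\label{sec:results}

Subsection~\ref{sub:main} reduces the regret to $\val(f)$, and Subsection~\ref{sub:explicit} computes this value. Subsection~\ref{sub:poset} treats partial rankings.

\subsection{Monotonic Utilities}
\label{sub:main}

\begin{theorem}
\label{thm:main}
For every number of Receivers, all finite action sets and every Sender's utility $f$ as in Section~\ref{sec:setting}:
\begin{enumerate}[label=(\alph*)]
\item Every prior satisfies $\rho(\mu_n)\le\reg(f,\mu)\le\val(f)$. More precisely, the scheme $\pi_Z$ has regret at most $\sup_\lambda L_f(Z,\lambda)$.
\item For every $\eps>0$ there is $\delta>0$, depending only on $\eps$ and $|A|$, such that every prior with $\max_i\mu_i\le\delta$ satisfies $\reg(f,\mu)\ge\val(f)-\eps$.
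\end{enumerate}
In particular, $\sup_{n,\mu}\reg(f,\mu)=\val(f)$.
\end{theorem}

The full proof is in Appendix~\ref{ap:main}.

\begin{proof}[Proof idea of Theorem~\ref{thm:main}]
The upper bound follows from Lemma~\ref{lem:dominance}. For (b), take nested sets of top states with rapidly decreasing probabilities, and place them at the leaves of a deep $|A|$-ary tree. A posterior assigns to each leaf the ratio between the posterior and prior probabilities of its set. It assigns to each inner node the average over the leaves below it. These averages form a martingale along a random path, so they cannot fluctuate at every level. Thus, for any scheme, there is a node whose children all receive nearly the same value $Z$ with high probability.

Adversary matches these children with the action profiles. The utilities are chosen so that a profile $c$, or a higher one, is played when its child has value slightly above $1/\lambda(c)$. An informed Sender can arrange this with probability about $\lambda(c)$ for each $c$, because different children rely on essentially disjoint sets of states. The given scheme raises all the children together, and obtains essentially no more than $\alpha^\lambda(Z)$.
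\end{proof}

\subsection{Explicit Values}
\label{sub:explicit}

Suppose first that $f$ takes values in $\{0,1\}$. Call a profile \emph{losing} if $f$ vanishes on it, and \emph{winning} otherwise. Define
\[
b(f)=\max\Bigl\{\sum_r(k_r-\ell_r):\ \ell\text{ is a coordinatewise maximal losing profile}\Bigr\}.
\]

\begin{theorem}
\label{thm:boolean}
If $f$ takes values in $\{0,1\}$, then $\val(f)=e^{-1/b(f)}$. For general $f$, we have $1/e\le\val(f)\le e^{-1/k}$.
\end{theorem}

For example, if one Receiver can reject or take one of $k$ adoption actions, and Sender only wants adoption, the value is $e^{-1/k}$. If $N$ Receivers vote and Sender needs $q$ votes, it is $e^{-1/(N-q+1)}$. So unanimity has value $1/e$ for every committee size, while simple majority has value $1-(2+o(1))/N$.

\begin{proof}[Proof idea of Theorem~\ref{thm:boolean}]
There are at most $b=b(f)$ ways for one Receiver to exceed a maximal losing profile. A union bound then shows that if the informed Sender wins with probability $x$, pooling the top $x/b$ of the prior also wins. Adversary can make this tight. Regret $\theta$ therefore requires $\Pr[Z\ge b/x]\ge x-\theta$ for all $x$, and the smallest mean of such a $Z$ is $b\ln(1/\theta)$.
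\end{proof}

Next, let there be one Receiver whose actions have different values $v_a=f(a)$ for Sender. Put $v_a=0$ for $a<0$, and let
\[
\bar v(z)=\frac1z\int_0^zv_{k-\lfloor t\rfloor}\,dt\qquad(z>0).
\]
For integer $z$, this is the average of Sender's $z$ best values.

\begin{theorem}
\label{thm:logconcave}
Let $N=1$, and suppose that $v_a^2\ge v_{a-1}v_{a+1}$ for $0<a<k$. Then $\val(f)$ is the unique $\theta\in(0,1)$ with
\[
\int_0^\infty\bigl(\bar v(z)-\theta\bigr)^+dz=1.
\]
\end{theorem}

The assumption covers all concave $f$. For $v_a=a/k$ we have $\bar v(z)=1-z/(2k)+O(1/k)$ on $(0,k]$, which gives $\theta=1-1/\sqrt k+O(1/k)$.

Finally, let all Receivers have two actions, and view $f$ as a function of the set of adopters. It is \emph{supermodular} if $f(S)+f(T)\le f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq[N]$. The fraction of adopters is one example.

\begin{theorem}
\label{thm:super}
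Suppose that $k_r=1$ for every $r$. If $f$ is supermodular, then $\reg(f,\mu)=\rho(\mu_n)$ for every prior. Otherwise, $\val(f)>1/e$.
\end{theorem}

The three theorems of this subsection are proved in Appendix~\ref{ap:explicit}.

\subsection{Partially Monotonic Utilities}
\label{sub:poset}

Now let there be one binary-action Receiver, and let $P=(\Omega,\preceq)$ be a partial order. Sender knows only that $i\preceq j$ implies $u(i)\le u(j)$. Denote by $\reg_P(\mu)$ the regret when the supremum ranges over these utilities. Write $\Up(i)$, $\Down(i)$ and $\Inc(i)$ for the sets of states strictly above $i$, strictly below $i$ and incomparable to $i$.

\begin{theorem}
\label{thm:poset}
For every finite partial order $P$, with $d=\max_i|\Inc(i)|$,
\[
1-\frac1{d+1}\ \le\ \sup_\mu\reg_P(\mu)\ \le\ 1-\frac1{d+3}.
\]
\end{theorem}

The upper bound that \cite[Theorem~3.5]{BTXZ} provides for a general partial order is $1-1/(4n^2)$. For the grid $[m]^2$ we have $d=(m-1)^2$, so $1-\sup_\mu\reg_P(\mu)=(1+o(1))/m^2$. The corresponding estimate in \cite[Corollary~3.7]{BTXZ} is $O(1/\sqrt m)$. Also, a complete ranking of all states but one, with nothing known about that one, has $d=n-1$. Under the worst prior it is thus hardly better than no ranking. The full proof is in Appendix~\ref{ap:poset}.

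\begin{proof}[Proof idea of Theorem~\ref{thm:poset}]
For the lower bound, almost all the prior mass is put on a state with $d$ incomparable states. Adversary has $d+1$ utilities, each of which requires this state to be pooled with a different subset of the others.

For the upper bound, we find a state $g$ such that $\Up(g)$ can be merged into one state, and such that Sender does well whenever $u(g)\ge0$. If $u(g)<0$, at most $d+2$ states can have positive utility. The likely ones among them get signals that reveal them. Each of the others is pooled, in a random proportion, with a single random state from the leftover mass.
\end{proof}

When incomparability is rare under the prior, much more of the $1/e$ guarantee survives. The following is proved in Appendix~\ref{ap:stable}.

\begin{proposition}
\label{pro:stable}
If $\mu(\Inc(i))\le\gamma$ for every state $i$, then $\reg_P(\mu)\le1/e+4\gamma$.
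\end{proposition}

\begin{remark}
Theorem~\ref{thm:poset} does not extend to several Receivers. Take two incomparable states and two voters who must both adopt. For any $t\in(0,1)$, Adversary can make one voter adopt exactly when $p_1\ge t$, and the other exactly when $p_1\le t$. Given $\pi$, there are values $t$ arbitrarily close to $\mu_1$ with $\Pr_\pi[p_1=t]=0$. Since $U^*\to1$ as $t\to\mu_1$, the regret is $1$.
\end{remark}

\section{Conclusions and Future Work}
\label{sec:future}

For public persuasion with monotonic utilities, random thresholds remain optimal under the worst prior with any number of actions and Receivers. The constant $1/e$ is the first term of the sequence $e^{-1/b}$, where $b$ counts the alternative ways in which Sender can be satisfied.

Several questions remain. For a fixed prior with large atoms, Theorem~\ref{thm:main} gives only bounds, and the $\delta$ in its proof is extremely small. It would be useful to know the true rate of convergence, even for uniform priors. We have no closed form for $\val(f)$ for general $f$, and we have not determined the regret of a Sender who may signal privately. Finally, the exact value within the interval of Theorem~\ref{thm:poset} is open for general partial orders.

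\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{ap:main}

We first construct the functions that a given scheme fails to separate.

\begin{lemma}
\label{lem:tree}
For every integer $K\ge2$ and every $\eps\in(0,1)$ there is $\delta>0$ with the following property. For every prior with $\max_i\mu_i\le\delta$ and every scheme $\pi$, there are non-decreasing functions $g_1,\dots,g_K:\Omega\to[0,\infty)$ and disjoint sets $R_1,\dots,R_K\subseteq\Omega$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\ip\mu{g_c}=1$ and $\sum_{i\in R_c}\mu_ig_c(i)\ge1-\eps$ for every $c$, and $\sum_c\mu(R_c)\le\eps$.
\item If $p\sim\pi$, $Z_c=\ip p{g_c}$ and $Z=\frac1K\sum_cZ_c$, then $\Pr[\max_cZ_c>Z+\eps]\le\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $M=\lceil128K/\eps^6\rceil$, $m=K^M$ and $\delta=(\eps/2)^m$. For $s\in[m]$, let $T_s$ be the smallest set of the form $\{i,\dots,n\}$ with $\mu(T_s)\ge(\eps/2)^s$. Let $T_{m+1}=\emptyset$. These sets are nested, and the bound on the atoms gives $\mu(T_s)\le2(\eps/2)^s$. Hence
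\[
\mu(T_1)\le\eps,\qquad\mu(T_s\setminus T_{s+1})\ge(1-\eps)\mu(T_s).
\]
Identify $[m]$ with the leaves of a complete $K$-ary tree of depth $M$. For a node $w$, let $S_w$ be the set of leaves in its subtree, and put
\[
g_w=\frac1{|S_w|}\sum_{s\in S_w}\frac{\mathbf 1_{T_s}}{\mu(T_s)},\qquad
R_w=\bigcup_{s\in S_w}(T_s\setminus T_{s+1}),\qquad Z_w=\ip p{g_w}.
\]
The $K$ children of any inner node $w$ satisfy (i), and $Z_w$ is the average of their variables $Z_c$. It remains to find a node whose children satisfy (ii).

Let $\phi(z)=1/(1+z)$, and let $\Phi_j\in[0,1]$ be the average of $\E\phi(Z_w)$ over the nodes of depth $j$. Some $j<M$ has $\Phi_{j+1}-\Phi_j\le1/M$. So some node $w$ of depth $j$ satisfies
\[
\E\Bigl[\frac1K\sum_c\phi(Z_c)-\phi(Z)\Bigr]\le\frac1M,
\]
where $c$ ranges over its children and $Z=Z_w$. For $z,z'\ge0$ we have the identity
\[
\phi(z')-\phi(z)-\phi'(z)(z'-z)=\frac{(z'-z)^2}{(1+z)^2(1+z')}.
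\]
The linear terms cancel when we sum over the children, so
\[
\E\sum_c\frac{(Z_c-Z)^2}{(1+Z)^2(1+Z_c)}\le\frac KM.
\]
Suppose that $Z\le2/\eps$ and $Z_c>Z+\eps$. Since $t^2/(1+Z+t)$ increases in $t\ge0$, the term of $c$ is at least $\eps^2/(1+Z+\eps)^3\ge\eps^5/64$. Therefore this happens for some $c$ with probability at most $64K/(M\eps^5)\le\eps/2$. Finally, $\E Z=1$ gives $\Pr[Z>2/\eps]\le\eps/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix a monotonic $u$ and any scheme $\pi'$, and let $\lambda$ be the resulting distribution of the action profile. By Lemma~\ref{lem:dominance}, the profile played at $p^z$ is at least $\alpha^\lambda(z)$ for $z\ge1$. For $z<1$ we have $f(\alpha^\lambda(z))=0$. Hence $U(\pi',u)-U(\pi_Z,u)\le L_f(Z,\lambda)$, which proves the upper bound.

For the lower bound, let $u_r(i,a)=a\,w(i)$ for all $r$, with $w$ non-decreasing. Sender gets $1$ if $\ip pw\ge0$, and $0$ otherwise. This is the problem in Fact~\ref{fact:btxz}, so $\reg(f,\mu)\ge\rho(\mu_n)$.
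\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\eps\in(0,1)$, and take $\delta$ from Lemma~\ref{lem:tree} with $K=|A|$. Fix a prior with $\max_i\mu_i\le\delta$ and a scheme $\pi$. Apply the lemma, indexing its functions and sets by the profiles $c\in A$. The resulting $Z$ is non-negative and has mean $1$. For each $\lambda\in\Delta(A)$ we construct a monotonic $u$ with
\begin{equation}
\label{eq:goal}
U^*(u)-U(\pi,u)\ge L_f(Z,\lambda)-6\eps.
\end{equation}
As $Z$ does not depend on $\lambda$, the regret of $\pi$ is then at least $\val(f)-6\eps$. Rescaling $\eps$ gives the theorem.

\emph{The utilities.} For $1\le a\le k_r$, set
\[
h_{r,a}=\sum_{c\in A:\,c_r=a}\lambda(c)g_c,\qquad
u_r(\cdot,a)=\sum_{j=1}^a\Lambda^jh_{r,j}-(1+2\eps)\Lambda^a,
\]
and set $u_r(\cdot,0)=0$. Here $\Lambda\ge1$ is so large that $\sum_{j<a}\Lambda^jh_{r,j}(i)\le\eps\Lambda^a$ for all $r,a,i$. The difference $u_r(\cdot,a)-u_r(\cdot,a-1)$ equals $\Lambda^ah_{r,a}$ up to an additive constant, so $u$ is monotonic. For every posterior $p$ and every $a\ge1$,
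\begin{align}
a_r(p)=a&\ \Longrightarrow\ \ip p{h_{r,a}}\ge1+\eps,\label{eq:nec}\\
\ip p{h_{r,a}}\ge1+3\eps&\ \Longrightarrow\ a_r(p)\ge a.\label{eq:suf}
\end{align}
Indeed, \eqref{eq:nec} follows by comparing $a$ with action $0$. Under the assumption of \eqref{eq:suf}, action $a$ yields at least $\eps\Lambda^a$, while each lower action yields at most $\eps\Lambda^a$.

\emph{The scheme $\pi$.} With probability at least $1-\eps$, all $Z_c$ are at most $Z+\eps$. In that event $\ip p{h_{r,a}}\le\lambda_r(a)Z+\eps$ for all $r,a$. By \eqref{eq:nec}, Receiver $r$ then takes an action $a\ge1$ only if $\lambda_r(a)Z\ge1$. So the profile played is at most $\alpha^\lambda(Z)$, and
\begin{equation}
\label{eq:ignorant}
U(\pi,u)\le\E f\bigl(\alpha^\lambda(Z)\bigr)+\eps.
\end{equation}

\emph{The informed Sender.} Let $\beta=(1-\eps)/(1+3\eps)\ge1-4\eps$ and $C=\{c:\mu(R_c)\le\beta\lambda(c)\}$. For each $c\in C$, form a signal of probability $\beta\lambda(c)$ from all the mass of $R_c$, topped up with mass from outside $\bigcup_{c'}R_{c'}$. This is feasible, since at most $\beta\le1-\eps$ is needed for topping up. By (i), $\lambda(c)>0$ for $c\in C$, and the posterior $p$ of signal $c$ satisfies
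\[
\lambda(c)\ip p{g_c}\ge\frac{1-\eps}\beta=1+3\eps.
\]
Whenever $c_r\ge1$ we have $h_{r,c_r}\ge\lambda(c)g_c$. So by \eqref{eq:suf}, the profile played at this signal is at least $c$. Also, $\sum_{c\notin C}\beta\lambda(c)\le\sum_c\mu(R_c)\le\eps$. Therefore
\[
U^*(u)\ge\sum_{c\in C}\beta\lambda(c)f(c)\ge\beta\,\E_\lambda f-\eps\ge\E_\lambda f-5\eps.
\]
Together with \eqref{eq:ignorant}, this gives \eqref{eq:goal}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:boolean}, \ref{thm:logconcave} and~\ref{thm:super}}
\label{ap:explicit}

The threshold distributions come from one elementary lemma.

\begin{lemma}
\label{lem:tail}
Let $\psi:(0,\infty)\to(0,1]$ be continuous and non-increasing. Suppose that $\psi(z_0)=1$ for some $z_0>0$, and that $z\psi(z)$ is constant for large $z$. There is a unique $\theta\in(0,1)$ with $\int_0^\infty(\psi-\theta)^+=1$. Moreover:
\begin{enumerate}[label=(\roman*)]
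\item There is $Z_\psi\ge0$ with mean $1$ and $\Pr[Z_\psi\ge z]=(\psi(z)-\theta)^+$ for all $z>0$.
\item Every $Z\ge0$ with $\E Z\le1$ satisfies $\sup_{z\ge z_0}\{\psi(z)-\Pr[Z\ge z]\}\ge\theta$.
\end{enumerate}
For $\psi(z)=\min\{1,b/z\}$ we have $\theta=e^{-1/b}$.
\end{lemma}

\begin{proof}
The function $t\mapsto\int_0^\infty(\psi-t)^+$ decreases continuously and strictly from $\infty$ to $0$ on $(0,1]$. This gives $\theta$. The function in (i) is a valid tail function, with the remaining probability placed at $0$, and its integral is $1$.

Suppose that the supremum in (ii) is at most some $t\in(0,\theta)$. Then $\Pr[Z\ge z]\ge(\psi(z)-t)^+$ for $z\ge z_0$. This also holds for $z<z_0$, where $\psi=1$. Integrating gives $\E Z>1$, a contradiction.

For $\psi=\min\{1,b/z\}$, the integral equals $\int_\theta^1(b/t)\,dt=b\ln(1/\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boolean}]
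Let $f$ take values in $\{0,1\}$. For the upper bound, take any $b\ge b(f)$ and $\psi=\min\{1,b/z\}$. Fix $\lambda$, and let $x=\E_\lambda f$. If $x=0$, the loss is at most $0$, so assume $x>0$.

We claim that $\alpha^\lambda(z)$ is winning for all $z\ge b/x$. Otherwise, choose a maximal losing profile $\ell\ge\alpha^\lambda(z)$. There are at most $b$ pairs $(r,a)$ with $a>\ell_r$, and each has $\lambda_r(a)<1/z$. Every winning profile contains such a pair. Hence $x<b/z\le x$, a contradiction. Consequently,
\begin{equation}
\label{eq:boolean}
L_f(Z_\psi,\lambda)\le x-\Pr[Z_\psi\ge b/x]\le e^{-1/b}.
\end{equation}

For the lower bound, let $b=b(f)$ be attained at $\ell$. There are $b$ profiles obtained from $\ell$ by increasing one coordinate, and all are winning. For $z\ge b$, let $\lambda$ put mass $1/z$ on each of them and the rest on $\ell$. If $Z<z$, then $\alpha^\lambda(Z)\le\ell$. So $L_f(Z,\lambda)\ge b/z-\Pr[Z\ge z]$, and Lemma~\ref{lem:tail}(ii) gives $\val(f)\ge e^{-1/b}$.

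A general $f$ equals $\int_0^1\mathbf 1_{\{f\ge t\}}\,dt$, and $L_f$ is linear in $f$. Inequality \eqref{eq:boolean} holds with $b=k$, and with the same $Z_\psi$, for each of these indicators. Thus $\val(f)\le e^{-1/k}$. Theorem~\ref{thm:main}(a), applied with $\mu_n\le1/e$, gives $\val(f)\ge1/e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logconcave}]
Lemma~\ref{lem:tail} applies to $\psi=\bar v$ with $z_0=1$. Filling the highest actions first shows that, for $z\ge1$,
\begin{equation}
\label{eq:greedy}
\bar v(z)=\max\Bigl\{\sum_{a=1}^kv_ax_a:\ 0\le x_a\le\frac1z,\ \sum_{a=1}^kx_a\le1\Bigr\}.
\end{equation}
Let $\lambda$ be a maximizer, with any remaining mass on action $0$. Then $\alpha^\lambda(Z)=0$ when $Z<z$, so $L_f(Z,\lambda)\ge\bar v(z)-\Pr[Z\ge z]$. Hence $\val(f)\ge\theta$.

For the converse, take $Z=Z_\psi$ and any $\lambda$. For $t>0$, let $I_t=\{a\ge1:\lambda(a)\ge t\}$, $m_t=|I_t|$ and $j_t=\max(I_t\cup\{0\})$. Let $W(m)=\sum_{i=0}^{m-1}v_{k-i}$. For $y\in(0,1]$, arrange the numbers $\min\{\lambda(a),y\}$, $a\ge1$, in non-decreasing order. The resulting vector is feasible in \eqref{eq:greedy} for $z=1/y$, and its objective value is $\int_0^yW(m_t)\,dt$. Therefore
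\[
\Pr[Zy\ge1]\ge\int_0^yW(m_t)\,dt-\theta,
\]
and this holds trivially for $y=0$ as well. Put $y_a=\max_{a'\ge a}\lambda(a')$ for $a\ge1$. Then $\alpha^\lambda(Z)\ge a$ exactly when $Zy_a\ge1$, and $y_a\ge t$ exactly when $a\le j_t$. It follows that
\[
\E f\bigl(\alpha^\lambda(Z)\bigr)=\sum_{a=1}^k(v_a-v_{a-1})\Pr[Zy_a\ge1]\ge\int_0^1v_{j_t}W(m_t)\,dt-\theta.
\]
For $0\le i<j\le k$ we have $v_jv_{k-i}\ge v_{j-i}v_k=v_{j-i}$. This is trivial if $v_{j-i}=0$. Otherwise it holds because the ratios of consecutive positive terms of $v$ are non-increasing. Since $m_t\le j_t$, we obtain
\[
v_{j_t}W(m_t)\ge\sum_{i=0}^{m_t-1}v_{j_t-i}\ge\sum_{a\in I_t}v_a.
\]
The right side integrates to $\E_\lambda f$. So $L_f(Z,\lambda)\le\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:super}]
Throughout, let $\psi(z)=\min\{1,1/z\}$.

\emph{Supermodular $f$.} Put $\rho=\rho(\mu_n)$. By Theorem~\ref{thm:main}(a), it suffices to achieve regret $\rho$. We use the threshold distribution of \cite{BTXZ}. In our notation, it has $\Pr[Z\ge z]=(\psi(z)-\rho)^+$ for $0<z\le1/\mu_n$, and $Z\le1/\mu_n$. If $\mu_n\le1/e$, its mean is $1$ by Lemma~\ref{lem:tail}. Otherwise $\rho<\mu_n$, and its mean is $1-\ln\mu_n-\rho/\mu_n=1$.

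Fix a monotonic $u$, and let $\lambda$ be the distribution of the action profile under any scheme. Set $x_r=\max\{\lambda_r(1),\mu_n\}$ if $\lambda_r(1)>0$, and $x_r=0$ otherwise. The posterior $p^z$ is the same for all $z\ge1/\mu_n$. So by Lemma~\ref{lem:dominance}, Receiver $r$ adopts at $p^z$ whenever $zx_r\ge1$. Also, $\Pr[Zx_r\ge1]\ge x_r-\rho$.

Relabel the Receivers so that $x_1\ge\dots\ge x_N$, and let $c_r=f([r])-f([r-1])$. These numbers are non-negative and sum to $1$. Adding the members of a set $S$ in increasing order, supermodularity gives $f(S)\le\sum_{r\in S}c_r$. The set $\{r:Zx_r\ge1\}$ is always an initial segment of $[N]$, so
\[
U(\pi_Z,u)\ge\sum_rc_r\Pr[Zx_r\ge1]\ge\sum_rc_rx_r-\rho\ge\E_\lambda f-\rho.
\]

\emph{Other $f$.} Choose $S,T$ with $D:=f(S)+f(T)-f(S\cup T)-f(S\cap T)>0$. Suppose that $\val(f)\le1/e$. Take strategies $Z_m$ with $\sup_\lambda L_f(Z_m,\lambda)\le1/e+1/m$, and write $G_m(z)=\Pr[Z_m\ge z]$.

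For $z\ge1$, the distribution with mass $1/z$ on $[N]$ and the rest on $\emptyset$ causes a loss of $1/z-G_m(z)$. Hence $G_m\ge(\psi-1/e-1/m)^+$ on $(0,\infty)$. These lower bounds increase to $G=(\psi-1/e)^+$, and $\int G_m\le1=\int G$. So $G_m\to G$ in $L^1$. Since each $G_m$ is monotone and $G$ is continuous, the convergence holds at every $z>0$.

Now let $\lambda$ put mass $\frac12$ on $[N]$ and mass $\frac14$ on each of $S$ and $T$. Its marginals $\lambda_r(1)$ are $1$ on $S\cap T$, $\frac34$ on the rest of $S\cup T$, and $\frac12$ elsewhere. Thus
\[
\E f\bigl(\alpha^\lambda(Z_m)\bigr)=G_m(2)+\bigl(G_m(\tfrac43)-G_m(2)\bigr)f(S\cup T)+\bigl(G_m(1)-G_m(\tfrac43)\bigr)f(S\cap T).
\]
This tends to $\frac12-\frac1e+\frac14f(S\cup T)+\frac14f(S\cap T)$. Hence $L_f(Z_m,\lambda)\to1/e+D/4$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:poset}}
\label{ap:poset}

The upper bound rests on a scheme for the case in which only a few rare states can have positive utility.

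\begin{lemma}
\label{lem:lotto}
Let $\tau\in(0,1)$, and let $J$ be a non-empty set of states with $\mu_j<\tau$ for all $j\in J$. Put $T=\sum_{j\in J}(\tau-\mu_j)$ and $Q=T+\tau$. Let $\sigma\le\mu$ be a measure of mass $Q$ that vanishes on $J$. There is a family of signals, using only $\sigma$ and the mass of $J$, with the following property. Suppose that $u<0$ outside $J$, and that $\ip\nu u\ge0$ for some measure $\nu\le\mu$ of mass $1-\eta$, where $\eta<\tau$. Then these signals lead to adoption with total probability at least $\tau-\eta$.
\end{lemma}

\begin{proof}
Set
\[
\kappa=\min\{2,Q/T\},\qquad c_j=\kappa(\tau-\mu_j),\qquad D=2Q-\kappa T\ge2\tau.
\]
If $\kappa=2$ then $D=2\tau$, and if $\kappa=Q/T$ then $D=Q$. In both cases $(\kappa-1)D=\kappa\tau$, which gives
\begin{equation}
\label{eq:mass}
\mu_j+c_j=\tau\,\frac{D+c_j}D.
\end{equation}

\emph{The signals.} They are triples $(j,i,y)$ with $j\in J$, $i\notin J$ and $y\in[0,2]$. With respect to the uniform probability measure on $y$, signal $(j,i,y)$ takes mass $y\mu_j\sigma_i/Q$ from state $j$ and mass $c_j\sigma_i/Q$ from state $i$. In total, the signals take $\mu_j$ from each $j\in J$, and $\kappa T\sigma_i/Q\le\sigma_i$ from each $i\notin J$.

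\emph{The surplus in $J$.} Let $X=Q-\eta>0$. Since $(\sigma-\nu)^+\le\mu-\nu$, there is a measure $\sigma'\le\min\{\sigma,\nu\}$ of mass $X$. Rescale $u$ so that $\ip{\sigma'}{|u|}=1$, and put $s_j=\mu_ju(j)$ for $j\in J$. As $\ip\nu u\ge0$ and $u<0$ outside $J$, we have $\sum_js_j^+\ge1$. So the numbers $x_j=(2Xs_j-c_j)^+$ satisfy
\begin{equation}
\label{eq:surplus}
\sum_jx_j\ge D':=2X-\kappa T=D-2\eta>0.
\end{equation}

\emph{The adoption probability.} Fix $j$ with $x_j>0$. Let $P_j$ be the total probability of the signals $(j,\cdot,\cdot)$ that lead to adoption. Signal $(j,i,y)$ does so when $y\ge c_j|u(i)|/s_j$. Conditioning $y$ on exceeding a threshold leaves its mean at least $1$. Therefore
\[
P_j\ge\frac{\mu_j+c_j}Q\sum_i\sigma_i\Bigl(1-\frac{c_j|u(i)|}{2s_j}\Bigr)^+
\ge\frac{\mu_j+c_j}Q\Bigl(X-\frac{c_j}{2s_j}\Bigr)
=\frac{(\mu_j+c_j)X}Q\cdot\frac{x_j}{x_j+c_j},
\]
where the second inequality replaces $\sigma$ by $\sigma'$. Now $x_j/(x_j+c_j)\ge\min\{x_j,D'\}/(D'+c_j)$. With \eqref{eq:mass}, this yields
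\[
P_j\ge\frac\tau D\cdot\frac{X(D+c_j)}{Q(D'+c_j)}\cdot\min\{x_j,D'\}.
\]
The middle factor is at least $1$, because $X(D+c_j)-Q(D'+c_j)=(\kappa T-c_j)(Q-X)\ge0$. Summing over $j$ and using \eqref{eq:surplus}, the adoption probability is at least $\tau D'/D=\tau-2\eta\tau/D\ge\tau-\eta$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:poset}]
Fix $\mu$, and let $\tau=1/(d+3)$. We first find a state $g$ such that:
\begin{enumerate}[label=(\roman*)]
\item every $i\in\Up(g)$ has $\mu(\Down(i))\ge\tau$;
\item $\mu_g\ge\tau$ or $\mu(\Up(g))\ge\tau$.
\end{enumerate}
Any state of mass at least $\tau$ has both properties. If there is none, let $g$ be maximal among the states with $\mu(\Down(g))<\tau$. Such states exist, as minimal states qualify. Then (i) holds by maximality, and $\mu(\Up(g))>1-\tau-(d+1)\tau=\tau$.

\emph{The scheme.} If $\Up(g)$ is non-empty, merge it into one state, whose utility is the $\mu$-average of $u$ on $\Up(g)$. Any scheme for the merged space is a scheme for the original space with the same adoption probability. Call the merged state, $g$ and the states of $\Inc(g)$ \emph{candidates}. There are at most $d+2$ candidates, and all other states are in $\Down(g)$. Let $H$ be the set of candidates of mass at least $\tau$, and let $J$ be the set of remaining candidates.

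For each state in $H$, use mass $\tau$ for a signal that reveals it. The unused mass outside $J$ is
\[
1-|H|\tau-\mu(J)\ge(|J|+1)\tau-\mu(J),
\]
and the right side is the number $Q$ of Lemma~\ref{lem:lotto}. If $J\ne\emptyset$, choose $\sigma$ of mass $Q$ from this unused mass, and add the signals of the lemma.

\emph{Its regret.} Fix $u$, and let $\eta=1-U^*(u)$. If $\eta\ge\tau$, or if some state of $H$ has non-negative utility, the regret is at most $1-\tau$. Assume that neither holds. By (ii), either $g$ or the merged state is in $H$, and in both cases $u(g)<0$. So $u<0$ on $\Down(g)$, and hence on all of the merged space outside $J$.

In the original space, list the states by non-increasing $u$, breaking ties so that each state precedes those below it in $P$. Take $\nu$ from Fact~\ref{fact:knapsack}. If $\nu_i<\mu_i$ for some $i\in\Up(g)$, then $\nu$ vanishes on $\Down(i)$. By (i), this would give $\eta\ge\tau$. So $\nu$ contains all the mass of $\Up(g)$, and $\ip\nu u\ge0$ holds in the merged space too. In particular, $J\ne\emptyset$. By Lemma~\ref{lem:lotto}, the regret is at most $(1-\eta)-(\tau-\eta)=1-\tau$.
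\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:poset}]
The bound is trivial for $d=0$. Otherwise, choose a state $h$ with $\Inc(h)=\{i_1,\dots,i_d\}$, listed so that $i_s\succ i_t$ implies $s<t$. For $0\le s\le d$, let $G_s=\Up(h)\cup\{i_1,\dots,i_s\}$. Both $G_s$ and $G_s\cup\{h\}$ are upward closed.

Fix $\eps\in(0,\frac14)$. Give $i_s$ the prior mass $\eps^{d+1-s}$. Give the states of $\Up(h)\cup\Down(h)$ positive masses with total at most $\eps^{d+1}$, and give the rest to $h$. Then $\mu_h\ge1-2\eps$, and $\mu(G_{s-1})\le2\eps\mu(G_s)$ for $s\ge1$.

Let $\Lambda\ge1$. For $s\ge1$, let $u^s$ equal $1/\mu(G_s)$ on $G_s$, $-1$ at $h$, and $-\Lambda$ elsewhere. Let $u^0$ equal $0$ on $G_0\cup\{h\}$, and $-\Lambda$ elsewhere. These utilities respect $P$. Pooling $G_s\cup\{h\}$ shows that $U^*(u^s)\ge1-2\eps$. As $\Lambda\to\infty$, the set of posteriors at which $u^s$ leads to adoption decreases to a set $Y_s$. Every $p\in Y_s$ is supported on $G_s\cup\{h\}$, and for $s\ge1$ it satisfies $p_h\le p(G_s)/\mu(G_s)$.

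Fix a scheme $\pi$, and let $B_s=Y_s\cap\bigcup_{t<s}Y_t$ for $s\ge1$. A posterior in $B_s$ has $p_{i_s}=0$, so $p_h\le p(G_{s-1})/\mu(G_s)$. Since $\E_\pi p=\mu$,
\[
\pi(B_s)\le\E_\pi[p_h;B_s]+\E_\pi[1-p_h]\le\frac{\mu(G_{s-1})}{\mu(G_s)}+1-\mu_h\le4\eps.
\]
Thus $\sum_{s=0}^d\pi(Y_s)\le1+4d\eps$, and some $s$ has $\pi(Y_s)\le\frac1{d+1}+4\eps$. Letting $\Lambda\to\infty$, the regret of $\pi$ is at least $1-\frac1{d+1}-6\eps$. This holds for every $\pi$, and $\eps$ is arbitrarily small.
\end{proof}

\section{Proof of Proposition~\ref{pro:stable}}
\label{ap:stable}

\begin{proof}
Fix a linear extension of $P$. Lay out the states on $(0,1]$ from highest to lowest, as intervals whose lengths are their prior probabilities. Let $i(t)$ be the state at position $t$. Fix $u$, and put $w(t)=u(i(t))$.

Suppose that $t<t'$ and that $i(t)$ and $i(t')$ are incomparable. By transitivity, every state met in $[t,t']$ is incomparable to one of them, so $t'-t\le2\gamma$. Therefore
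\begin{equation}
\label{eq:almost}
t'>t+2\gamma\ \Longrightarrow\ w(t')\le w(t).
\end{equation}

Sender uses $\pi_Z$ for the linear extension, with $\Pr[Z\ge z]=(\min\{1,1/z\}-1/e)^+$. On the event $Z\ge1$, the variable $1/Z$ has density $1$ on $[1/e,1]$. So her utility is at least the Lebesgue measure of $\{y\in[1/e,1]:\int_0^yw\ge0\}$.

Order the positions by non-increasing $w$, with earlier positions first in case of a tie. Let $S$ be the initial part of measure $U^*(u)$. By Fact~\ref{fact:knapsack}, $\int_Sw\ge0$. Put $t_0=\inf\{t:w(t)<0\}$ and $t_1=\inf((0,1]\setminus S)$, where the infimum of the empty set is $1$. By \eqref{eq:almost}, $w$ is negative beyond $t_0+2\gamma$, and $S$ has no point beyond $t_1+2\gamma$. Hence $t_1\ge U^*(u)-2\gamma$.

If $y\le t_0$, then $\int_0^yw\ge0$. If $t_0+2\gamma\le y\le t_1$, then $(0,y)\subseteq S$ and $w<0$ beyond $y$, so $\int_0^yw\ge\int_Sw\ge0$. Sender's utility is thus at least $t_1-1/e-2\gamma\ge U^*(u)-1/e-4\gamma$.
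\end{proof}

\end{document}
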